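# Capacity of Gaussian and adder MACs for computing sums modulo large powers of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the modulo-$q$ sum of $K$ independent uniform messages, with $K$ a power of two, over a multiple access channel (MAC) that adds its inputs in a different group. For $q$ divisible by $2^{64}$, we determine the computation capacity of two such channels. They are the real Gaussian MAC with unit gains and common power $P\ge q^2$, and the noiseless modulo-$p$ adder with $p$ coprime to $q$ and $p>q\sqrt K$. In both cases the capacity is $\log q/(\log q+\frac12\log K)$ times the sum capacity. For two users, the mismatch therefore costs exactly half a bit per symbol. For other moduli we determine this cost up to an error that is exponentially small in $j$ when $2^j\mid q$, and is $O(1/\log\log q)$ for all large $q$, including primes. We also give single-letter bounds for a generic classical-quantum MAC (CQ-MAC). The converse rests on a new discrete entropy power inequality. In particular, Shannon's equal-weight inequality holds with no error term, in every dimension, for finite-entropy integer vectors that are uniform modulo $2^{64}$.

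## I. Introduction

Codes with algebraic structure allow a receiver to recover a sum without recovering its terms [2], [3]. When the desired function does not match the channel, the usual remedy is to embed it in another group [4], [5]. Sohail, Atif, Pradhan and Padakandla [1] combine embedding in a prime field with nested coset codes and unstructured codes, and obtain sufficient conditions for computing an arbitrary function over a CQ-MAC.

An embedding has a cost. A receiver that learns an integer sum in order to reduce it modulo $q$ also learns the carries. Sufficient conditions cannot tell how much of this cost is unavoidable, because an arbitrary code need not use an embedding at all. We determine the unavoidable cost when the function is itself a modular sum and the modulus is divisible by a large power of two.

On the Gaussian MAC, lattice codes achieve $\frac12\log(\frac1K+P)$, which is close to the cut-set bound, but their modulus grows with the block-length [6]. A gap to the cut-set bound for finite-field addition over a real adder has been conjectured, as recorded in [7, Sec. I-B]. That paper proves converses for most functions with a large domain, which does not settle any particular sum. Khisti, Hern and Narayanan [8] improve on the cut-set bound for an erasure MAC. We know of no earlier exact capacity for a fixed modulus in the regimes treated here.

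Our main result is the capacity formula of Theorem 3. Its converse applies to all codes and follows from the entropy inequality of Theorem 1. Tao [9] showed that adding two IID variables of large entropy in a torsion-free group increases the entropy by at least $\frac12-o(1)$ bit. Recent refinements treat high-entropy and log-concave variables [10], [11]. A coding converse needs half a bit *per message symbol*, for arbitrary distributions in unbounded dimension. The closest results of this kind are the bound of Green, Manners and Tao [12] on the entropy modulo 2 in terms of Ruzsa distance, and the estimate for dilates in [13, Lemma A.3]. These lose constant factors.

We use the fibring inequality of [12], and a doubling argument in the spirit of Geng and Nair [15]. From [14] we take the idea of minimizing a functional that is penalized by the distance to a fixed reference variable. Our achievability scheme is a punctured variant of the nested coset codes of [1], [4], analyzed by the random binning method of [16].

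## II. Preliminaries and Notation

**Notation.** Logarithms are to base 2, and $\mathbb Z_q=\mathbb Z/q\mathbb Z$ with $q\ge2$. The number of users is $K=2^m$ with $m\ge1$. An abelian group is *$q$-free* if multiplication by $q$ is injective on it. Examples are $\mathbb Z^n$, and $\mathbb Z_p^n$ with $\gcd(p,q)=1$.

A CQ-MAC consists of finite input sets $\mathcal X_1,\dots,\mathcal X_K$ and density operators $\rho_{x_1\cdots x_K}$ on a finite-dimensional output system $Z$.

**Definition 1.** An $(n,k)$ code consists of encoders $\mathbb Z_q^k\to\mathcal X_i^n$ and a POVM on $Z^n$ with outcomes in $\mathbb Z_q^k$. The messages $M_1,\dots,M_K$ are independent and uniform on $\mathbb Z_q^k$. An error occurs when the outcome differs from $\sum_iM_i$. The computation capacity $C_q$ is the supremum of the limiting rates $\frac kn\log q$ over code sequences with vanishing average error probability.

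We apply this definition in particular to two classical channels, whose sum capacity we denote by $C$.

* The *modulo-$p$ adder* has inputs in $\mathbb Z_p$ and output $\sum_iX_i$. Here $C=\log p$.
* The *Gaussian MAC* has real inputs and output $\sum_iX_i+N$, where $N\sim\mathcal N(0,1)$. Every codeword has squared norm at most $nP$. Here $C=\frac12\log(1+KP)$.

Decoding all the messages gives $C_q\ge C/K$. The cut-set bounds are $\log p$ and $\frac12\log(1+P)$, respectively.

## III. Main Results

### A. A discrete entropy power inequality

We first state the inequality on which the converses rest.

**Definition 2.** Let $\kappa_q$ be the largest constant with the following property. For every $k$, every $q$-free group $G$, and all independent discrete variables $X=(A,M)$ and $Y=(A',M')$ in $G\times\mathbb Z_q^k$, of finite entropy and with $M,M'$ uniform,

$$H(X+Y)\ \ge\ \frac{H(X)+H(Y)}2+\kappa_qk-\frac{H(M|A)+H(M'|A')}2. \tag{1}$$

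**Theorem 1.** *We have $0\le\kappa_q\le\frac12$ for every $q$. Moreover:*

*(a) If $2^{64}\mid q$, then $\kappa_q=\frac12$.*

*(b) If $2^j\mid q$ with $j\ge1$, then $\kappa_q\ge\frac12-\frac13\,2^{-\lceil j/2\rceil}$.*

*(c) As $q\to\infty$ through all integers, $\kappa_q\ge\frac12-O(1/\log\log q)$.*

*Proof.* See Section IV.

**Remark 1.** Take $G=\mathbb Z^k$ and $M=A\bmod 2^{64}$. If $A,A'\in\mathbb Z^k$ are independent, have finite entropy and are uniform modulo $2^{64}$, then part (a) gives

$$H(A+A')\ge\tfrac12\big(H(A)+H(A')\big)+\tfrac k2.$$

In (1), however, $M$ need not be a homomorphic image of $A$. This is what allows us to treat arbitrary codes.

### B. Computing the modulo-$q$ sum

**Theorem 2.** *Consider a CQ-MAC with $K=2^m$ users.*

*(a) Let $V_1,\dots,V_K$ be independent, finitely supported integer variables, each uniform modulo $q$, and let the input $X_i$ be a function of $V_i$. Put $V=\sum_iV_i$ and $\theta=\log q+H(V)-\min_iH(V_i)$. If $I(V;Z)>\theta$, then*

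$$C_q\ge\frac{\log q}{\theta}\,I(V;Z).$$

*(b) Let $G$ be $q$-free, let $h_i:\mathcal X_i\to G$ be arbitrary maps, and put $T=\sum_ih_i(X_i)$. Then*

$$C_q\le\frac{\log q}{\log q+m\kappa_q}\ \max_{p_{X_1}\cdots p_{X_K}}\big[H(T)+(m+1)\,I(X_1\cdots X_K;Z|T)\big].$$

**Theorem 3.** *Let $K=2^m$. Consider either the modulo-$p$ adder with $\gcd(p,q)=1$ and $p>q\sqrt K$, or the Gaussian MAC with $P\ge q^2$. If $2^{64}\mid q$, then*

$$C_q=\frac{\log q}{\log q+\frac12\log K}\;C. \tag{2}$$

*For every $q$, the right side of (2) is achievable on these channels, and*

$$C_q\le\frac{\log q}{\log q+m\kappa_q}\,(C+\xi), \tag{3}$$

*where $\xi=0$ for the adder and $\xi=m(\frac12-\kappa_q)$ for the Gaussian MAC.*

*Proof.* Theorems 2 and 3 are proved in Section V.

### C. Examples

**Example 1.** Take $K=2$ and a prime $p>2q$. Embedding $\{0,\dots,q-1\}$ in $\mathbb F_p$ by the identity maps costs the entropy of an integer sum, which is about $\log q+0.72$ bits per symbol for large $q$. The scheme behind Theorem 3 costs $\log q+\frac12$. On this adder we obtain the following.

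| $q$ | $C_q/\log p$ |
|---|---|
| $2$ | between $2/3$ and $3/4$ |
| $2^8$ | between $0.9411$ and $0.9435$ |
| $2^{32}$ | within $2\cdot10^{-7}$ of $64/65$ |
| $2^{64}$ | exactly $128/129$ |

**Example 2.** Consider the bosonic MAC whose output is the coherent state $|\alpha_1+\dots+\alpha_K\rangle$, with codeword energies at most $nP$. If $2^{64}\mid q$, then as $P\to\infty$,

$$C_q=\frac{\log q}{\log q+\frac12\log K}\,\log P+O(1).$$

For achievability, heterodyne detection gives two real Gaussian MACs with signal-to-noise ratio $P$. For the converse, apply (17) below with $G=\mathbb Z^2$, letting $h_i$ round down both quadratures. The maximum entropy bound gives $\sum_tH(T_t)\le n(\log P+O(1))$. Given $T_t$, the output is a displacement of a state of mean energy at most $2K^2$, so its entropy is $O(1)$.

**Remark 2.** We do not prove (2) when $2^{64}\nmid q$. In particular, the exact capacity for XOR and for odd primes remains open.

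## IV. Proof of Theorem 1

Since $H(X+Y)\ge\max\{H(X),H(Y)\}$, we have $\kappa_q\ge0$. For the upper bound, let $V_i=qB_i+U_i$, where the $B_i$ are $\mathrm{Binomial}(\nu,\frac12)$, the $U_i$ are uniform on $\{0,\dots,q-1\}$, and all are independent. Then $H(V_i)=\frac12\log(2\pi e\,q^2\nu/4)+o(1)$ as $\nu\to\infty$. An integer variable of variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$. Hence

$$\limsup_{\nu\to\infty}\big[H(V_1+\dots+V_K)-H(V_1)\big]\le\tfrac12\log K. \tag{4}$$

Taking $X=(V_1,U_1)$ and $Y=(V_2,U_2)$ gives $\kappa_q\le\frac12$.

For the lower bounds, we work in a fixed group $\Gamma=G\times\mathbb Z_q^k$.

### A. Labelled variables

A *labelled variable* is a $\Gamma$-valued variable together with a discrete label, the pair having finite entropy. Every entropy and mutual information is conditioned on all labels present. Summands are independent copies unless a joint construction is specified, and $cX$ denotes the dilate of $X$ by the integer $c$.

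The sum $X+Y$ carries both labels. The *fibre* $(X|X+Y)$ is $X$, labelled by both labels and by $X+Y$. For independent copies $X_1,X_2$ of $X$, put

$$X^+=X_1+X_2,\quad X^-=X_1-X_2,\quad X^f=(X_1|X_1+X_2),\quad X^g=(X_1|X_1-X_2).$$

Superscripts compose from left to right. For a pair $(X,Y)$ and a functional $F$, write $\bar F=\frac12(F(X)+F(Y))$. Define

$$d(X,Y)=H(X+Y)-\bar H\ge0,\qquad s(X)=d(X,X)+d(X,-X).$$

Call $X$ *symmetric* if $H(Y+X)=H(Y-X)$ for every labelled $Y$. Sums of symmetric variables are symmetric. Exchanging $X_1$ and $X_2$ shows that $X^-$ and $X^f$ are symmetric. Let $\tilde X$ be $X$ multiplied by an independent uniform sign, which is appended to the label. Flipping the signs shows that $\tilde X$ and $(\tilde X|\tilde X+\tilde Y)$ are symmetric.

**Proposition 1.** *For independent labelled variables,*

$$d(X_1,Y_1)+d(X_2,Y_2)\ge d(X_1+X_2,Y_1+Y_2)+d\big((X_1|X_1+X_2),(Y_1|Y_1+Y_2)\big), \tag{5}$$

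$$4d(X,Y)\ge\bar s+d(X^+,Y^+)+d(X^g,Y^g). \tag{6}$$

*Proof.* Put $T=X_1+X_2+Y_1+Y_2$. Inequality (5) is the fibring inequality [12, Prop. 1.4]. It follows from

$$H(X_1+Y_1)+H(X_2+Y_2)\ge H(T)+H(X_1+Y_1\,|\,X_1+X_2,\,Y_1+Y_2).$$

For (6), let the $X_i$ and $Y_i$ be copies of $X$ and $Y$. Submodularity gives

$$H(T)+H(T,X_1+Y_1,X_1+Y_2)\le H(T,X_1+Y_1)+H(T,X_1+Y_2)=4H(X+Y).$$

The triple on the left is in bijection with $(X_1-X_2,\,Y_1-Y_2,\,X_1+Y_1)$. Its entropy is therefore $H(X^-)+H(Y^-)+H(X^g+Y^g)$. Substituting $H(T)=H(X^++Y^+)$ and $H(X^g)=2H(X)-H(X^-)$, and likewise for $Y$, gives (6). ∎

For $c\mid q$ and $X=(A,M)$, define $\mu_c(X)=H(M\bmod c)-H(X|cX)$. We have

$$\mu_c(X^+),\ \mu_c(X^f)\ge\mu_c(X)-d(X,X),\qquad \mu_c(X^g)\ge\mu_c(X)-d(X,-X). \tag{7}$$

Indeed, passing to $X^+$ decreases neither $H(M\bmod c)$ nor $H(cX)$, and increases $H(X)$ by $d(X,X)$. Conditioning on $X_1\pm X_2$ does not increase $H(X|cX)$, and decreases $H(M\bmod c)$ by at most $I(X_1;X_1\pm X_2)=d(X,\pm X)$.

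**Proposition 2.** *Let $\sigma\ge0$, and suppose that $s(X)\ge\sigma\mu_c(X)$ for every labelled $X$. Then $d(X,Y)\ge\frac{\sigma}{2+\sigma}\,\bar\mu_c$ for every labelled pair.*

*Proof.* Put $a=\sigma/(2+\sigma)$ and $\Psi=d-a\bar\mu_c$. By (6) and (7),

$$4\Psi(X,Y)-\Psi(X^+,Y^+)-\Psi(X^g,Y^g)\ge(1-a)\bar s-2a\bar\mu_c\ge0.$$

Since $\Psi\ge-ak\log c$, its infimum is finite. It satisfies $4\inf\Psi\ge2\inf\Psi$, so it is nonnegative. ∎

### B. Binary digits

For parts (a) and (b), we may take $2^j$ to be the largest power of two dividing $q$. Then $\Gamma=G'\times\mathbb Z_{2^j}^k$ with $G'$ 2-free. Let $r_l$ denote reduction of the second component modulo $2^l$. For $0\le l\le j$, define

$$\mathrm{Def}_l(X)=lk-H(r_lX),\qquad \mathrm{Amb}_l(X)=H(X|2^lX),\qquad \Delta_l=\mathrm{Def}_l+\mathrm{Amb}_l.$$

The first quantity measures how far the lowest $l$ digits are from uniform. The second measures the uncertainty in the highest $l$ digits given the rest of $X$. Both vanish at $l=0$ and are nondecreasing in $l$. Both are invariant under negation and under translation by a function of the label. Since conditioning reduces entropy,

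$$\begin{aligned}\mathrm{Def}_l(X+Y)&\le\mathrm{Def}_l(X)\le\mathrm{Def}_l(X|X+Y),\\ \mathrm{Amb}_l(X|X+Y)&\le\mathrm{Amb}_l(X)\le\mathrm{Amb}_l(X+Y).\end{aligned} \tag{8}$$

A variable as in Definition 2 satisfies $\Delta_l(X)\le H(M|A)$.

Put

$$\delta(X,Y)=d(X,Y)-\tfrac k2,\qquad \beta(X,Y)=\delta(X,Y)+\delta(X,-Y),\qquad\beta(X)=\beta(X,X).$$

If either argument is symmetric, then $\delta(X,Y)=\frac12\beta(X,Y)$. Inequality (5) also holds for $\delta$, and (6) becomes

$$4\delta(X,Y)\ge\bar\beta+\delta(X^+,Y^+)+\delta(X^g,Y^g). \tag{9}$$

Adding the cases $Y=X$ and $Y=-X$ gives

$$\beta(X^+)+\beta(X^g)\le2\beta(X). \tag{10}$$

**Proposition 3.** *Let $S=X+Y$ and $D=X-Y$ be formed from the same independent pair. For $l,u\ge0$ with $l+u<j$,*

$$\beta(X,Y)\ge\mathrm{Def}_l(X|D)-\mathrm{Def}_{l+1}(S)+\mathrm{Amb}_u(S)-\mathrm{Amb}_{u+1}(X|D). \tag{11}$$

*Consequently, if $2l<j$ and $Z$ is any of $X$, $Y$, $X\pm Y$, $(X|X\pm Y)$, then*

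$$\Delta_l(Z)\le\Delta_{l+1}(X)+\beta(X,Y). \tag{12}$$

*Also, if $1\le L\le\lceil j/2\rceil$, then*

$$\beta(X,Y)\ge-\Delta_L(X)/L. \tag{13}$$

*Proof.* We have $\beta(X,Y)+k=H(S)-H(X|D)$. Since $S=2X-D$, the variables $2^uS$ and $2^{u+1}X$ determine each other given $D$. Hence

$$\beta(X,Y)+k=I(2^uS;D)+\mathrm{Amb}_u(S)-\mathrm{Amb}_{u+1}(X|D).$$

As $l+1\le j-u$, the variable $2^uS$ determines $r_{l+1}S$. Given $D$, the latter is equivalent to $r_lX$. Thus

$$I(2^uS;D)\ge H(r_{l+1}S)-H(r_lX|D)=k-\mathrm{Def}_{l+1}(S)+\mathrm{Def}_l(X|D),$$

which proves (11).

For (12), take $u=l$ and apply (8), noting that $(Y|D)$ is a translate of $(X|D)$ and that $Y$ may be replaced by $-Y$. For (13), take $Z=X$ in (12) and average over $l=0,\dots,L-1$. ∎

### C. Proof of part (b)

With $L=1$, (13) says that $s\ge k-\Delta_1=\mu_2$. Proposition 2 then gives the case $l=1$ of the statement

$$\delta(X,Y)\ge-\tfrac13\,2^{-l}k-\tfrac13\bar\Delta_l\quad\text{for all labelled pairs.}$$

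Suppose this holds for some $l$ with $2l<j$. Inserting it in (9) and using (12), we get

$$4\delta(X,Y)\ge\bar\beta-\tfrac23\,2^{-l}k-\tfrac23(\bar\Delta_{l+1}+\bar\beta)\ge-\tfrac23\,2^{-l}k-\bar\Delta_{l+1},$$

because $\bar\beta\ge-\bar\Delta_{l+1}$. So the statement holds for $l+1$. The case $l=\lceil j/2\rceil$ proves (b).

### D. Proof of part (a)

The preceding induction uses up digits at every step, so it must stop. To iterate indefinitely, we keep only the descendants $X^{+g}$ and $X^{g+}$. We control their digits by comparing them directly with a fixed reference variable.

Let $j\ge64$ and $L=28$. Fix a labelled variable $W$, and define

$$\rho(X)=\Delta_{L+3}(W)+\beta(W,X),\qquad \varepsilon(X)=\frac{\rho(X)+\beta(X)}L.$$

By (12), $\Delta_{L+2}(X)\le\rho(X)$. A second application of (12) gives

$$\Delta_{L+1}(Z)\le L\,\varepsilon(X)\quad\text{for }Z\in\{X,\ X^+,\ X^-,\ X^f,\ X^g,\ (\tilde X)^+\}. \tag{14}$$

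In particular, $\rho$ and $\varepsilon$ are nonnegative. By (13), each $Z$ in this list satisfies $\beta(Z,\cdot)\ge-\varepsilon(X)$.

**Proposition 4.** *With $\rho,\beta,\varepsilon$ on the right evaluated at $X$,*

$$\rho(X^{+g})+\rho(X^{g+})\le6\rho+31\beta+31\varepsilon+4\rho/L.$$

*Proof.* See Appendix A.

By (5),

$$\begin{aligned}2\delta(X^+,Y^+)&\ge\delta(X^{+g},Y^{+g})+\delta(X^{+-},Y^{+-}),\\ 2\delta(X^g,Y^g)&\ge\delta(X^{g+},Y^{g+})+\delta(X^{gf},Y^{gf}).\end{aligned}$$

The last term on each line involves symmetric variables. By (13), (12), (14) and (10), the sum of these two terms is at least

$$-\frac{\Delta_{L+1}(X^+)+\beta(X^+)+\Delta_{L+1}(X^g)+\beta(X^g)}{2L}\ \ge\ -\varepsilon(X)-\frac{\beta(X)}L.$$

The same bound holds in terms of $Y$, for which we define $\rho$ and $\varepsilon$ using a second reference $W'$. Averaging the two bounds and using (9), we obtain

$$8\delta(X,Y)\ge\delta(X^{+g},Y^{+g})+\delta(X^{g+},Y^{g+})+2\bar\beta-\bar\varepsilon-\bar\beta/L.$$

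Let $\eta=3/50$ and $\Phi=\delta+\eta\bar\rho$. Applying Proposition 4, and then substituting $\bar\beta=L\bar\varepsilon-\bar\rho$ with $L=28$, gives

$$\begin{aligned}
&8\Phi(X,Y)-\Phi(X^{+g},Y^{+g})-\Phi(X^{g+},Y^{g+})\\
&\quad\ge2\bar\beta-\bar\varepsilon-\bar\beta/L+\eta\big(2\bar\rho-31\bar\beta-31\bar\varepsilon-4\bar\rho/L\big)\\
&\quad=\big(2L-2-31\eta(L+1)\big)\bar\varepsilon+\big(\eta(33-4/L)-2+1/L\big)\bar\rho\\
&\quad=\tfrac3{50}\,\bar\varepsilon+\tfrac1{140}\,\bar\rho\ \ge\ 0.
\end{aligned}$$

Since $\Phi\ge-k/2$, its infimum over all labelled pairs is finite. It satisfies $8\inf\Phi\ge2\inf\Phi$, so $\Phi\ge0$.

This holds for every choice of references. Choosing $W=X$ and $W'=Y$ gives

$$\delta(X,Y)\ge-\eta(\bar\Delta_{31}+\bar\beta)\quad\text{for all labelled pairs.}$$

Apply this bound to the last two terms of (9). By (12) with $l=31$, and by (10),

$$4\delta(X,Y)\ge(1-4\eta)\bar\beta-2\eta\bar\Delta_{32}\ge-\bar\Delta_{32},$$

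where the last step uses $\bar\beta\ge-\bar\Delta_{32}$. This proves (1) with $\kappa_q=\frac12$.

### E. Proof of part (c)

Now $q$ is arbitrary and $\mu=\mu_q$. For a symmetric $X$, let $S_n$ denote a sum of $n$ independent copies, and put $d_i=H(S_{2^{i+1}})-H(S_{2^i})$.

**Proposition 5.** *For every symmetric $X$ and every integer $t\ge1$,*

$$\mu(X)\le2\big(1+\tfrac1t\big)(\log q+t)\max_{0\le i<4t}d_i.$$

*Proof.* See Appendix B.

Let $\gamma$ be the largest number not exceeding $1/(2\log q)$ such that $d(X,X)\ge\gamma\mu(X)$ for all symmetric $X$. We claim that

$$2\gamma\log q\ge1-O(1/\log\log q).$$

We may assume $\gamma<1/(2\log q)$. Then there is a sequence of symmetric variables with $\mu>0$ and $d_0/\mu\to\gamma$.

Put $F_i=(S_{2^i})^f$. By (5), $d_{i+1}\le2d_i-d(F_i,F_i)$, and in particular $d_i\le2^id_0$. By (7), $\mu(F_i)\ge\mu(X)-2^{i+1}d_0$. Since $F_i$ is symmetric,

$$d_{i+1}-\gamma\mu(X)\le2\big(d_i-\gamma\mu(X)\big)+2^{i+1}\gamma d_0.$$

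By induction, $d_i-\gamma\mu(X)\le2^i\big(d_0-\gamma\mu(X)+i\gamma d_0\big)$. Insert this in Proposition 5, divide by $\mu(X)$, and pass to the limit along the sequence:

$$1\le2\big(1+\tfrac1t\big)(\log q+t)\,\gamma\,\big(1+4t\,16^t\gamma\big).$$

The choice $t=\lfloor\frac18\log\log q\rfloor$ has $16^t\le\sqrt{\log q}$, and proves the claim.

For an arbitrary labelled $X$, we have $s(X)=2d(\tilde X,\tilde X)\ge2\gamma\mu(X)$. Proposition 2 gives $d(X,Y)\ge\frac{\gamma}{1+\gamma}\bar\mu$. A variable as in Definition 2 has $\mu(X)=k\log q-H(M|A)$. Hence $\kappa_q\ge\gamma\log q/(1+\gamma)$, which proves (c). ∎

## V. Proof of Theorems 2 and 3

**Achievability for a CQ-MAC.** Fix a rational ratio $k/n$ with $1\le k/n<I(V;Z)/\theta$. Consider first an experiment in which user $i$ draws $V_i^k$ IID, sets $M_i=V_i^k\bmod q$, and transmits only the first $n$ of the corresponding channel inputs. By the choice of $k/n$,

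$$H(V^k|Z^n)=kH(V)-nI(V;Z)<k\big(\min_iH(V_i)-\log q\big)=\min_iH(V_i^k|M_i).$$

Let $r$ be a prime exceeding the diameter of the support of $V$. Choose $\ell$ so that $\ell\log r$ lies between the two sides, with margins linear in $k$. Let $\psi$ be reduction modulo $r$ followed by a uniformly random linear map $\mathbb F_r^k\to\mathbb F_r^\ell$. This is an additive 2-universal hash on the relevant supports.

We use two standard facts about 2-universal hashing of IID sources, both on average over the hash.

* If the hash rate is below the conditional entropy given classical side information, then the hash value is asymptotically uniform and independent of that information, in total variation [17].
* If the hash rate is above the conditional entropy given quantum side information, then a POVM recovers the source from the hash value and that information, with vanishing error [18], [19].

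By the first fact, each pair $(M_i,\psi V_i^k)$ is asymptotically uniform. By the second, applied to super-letters with ratio $k/n$, a receiver that knows $\sum_i\psi V_i^k=\psi V^k$ recovers $V^k$. It then obtains $V^k\bmod q=\sum_iM_i$.

Now give user $i$ a uniform message $M_i$ and an independent uniform $w_i\in\mathbb F_r^\ell$. The user samples $V_i^k$ from its conditional law given $V_i^k\bmod q=M_i$ and $\psi V_i^k=w_i$, arbitrarily if this event is null. The joint law differs from that of the first experiment by $o(1)$ in total variation. Fixing $\psi$, the $w_i$ and the sampling randomness gives deterministic codes with vanishing error. This proves Theorem 2(a).

**Achievability in Theorem 3.** Use the variables of (4), so that $\limsup_\nu\theta\le\log q+\frac12\log K$. The hypotheses on $p$ and $P$ imply that this number is less than $C$.

For the adder, let $X_i=V_i\bmod p$. Since $\gcd(p,q)=1$, we have $I(V;Z)=H(V\bmod p)\to\log p$.

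For the Gaussian MAC, let $X_i$ be $V_i$, centred and scaled to variance $P'<P$. The central limit theorem and lower semicontinuity of mutual information give $\liminf_\nu I(V;Z)\ge\frac12\log(1+KP')$. A finite quantization of $Z$ loses arbitrarily little information. Violations of the power constraint have vanishing probability, so we count them as errors and replace the offending codewords by zero. Letting $P'\uparrow P$ gives the right side of (2).

**A $K$-fold inequality.** Let $\Xi_i=(A_i,M_i)$, $1\le i\le K$, be independent variables as in Definition 2, and put $E=H(\sum_iM_i|\sum_iA_i)$. For any set $J$ of users, conditioning on the $\Xi_i$ with $i\notin J$ shows that $H(\sum_JM_i|\sum_JA_i)\le E$. Applying (1) along a binary tree of depth $m$ therefore gives

$$H\Big(\sum_iA_i\Big)+E=H\Big(\sum_i\Xi_i\Big)\ge\frac1K\sum_iH(\Xi_i)+m(\kappa_qk-E). \tag{15}$$

**Converse for a CQ-MAC.** Given a code sequence with vanishing error, let $A_i\in G^n$ be the image of user $i$'s codeword under $h_i$. Then $\sum_iA_i=T^n$ and $H(\Xi_i)=k\log q$. Fano's inequality, data processing and memorylessness give

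$$E\le H\Big(\sum_iM_i\Big|Z^n\Big)+I(X_1^n\cdots X_K^n;Z^n|T^n)\le o(k)+\sum_tI(X_{1t}\cdots X_{Kt};Z_t|T_t). \tag{16}$$

Combining (15) and (16), we obtain

$$k(\log q+m\kappa_q)\le\sum_t\big[H(T_t)+(m+1)I(X_{1t}\cdots X_{Kt};Z_t|T_t)\big]+o(k). \tag{17}$$

This proves Theorem 2(b). Taking $G=\mathbb Z_p$ and identity maps proves (3) for the adder.

**Converse for the Gaussian MAC.** Fix a code. Write the noise as $\sum_iN_i$, with independent $N_i\sim\mathcal N(0,I_n/K)$. Let the $U_i$ be uniform on $\{0,\dots,q-1\}^n$, independent of each other and of everything else. For $\nu>0$, define

$$A_i=q\big\lfloor\nu(X_i^n+N_i)\big\rfloor+U_i,\qquad \Xi_i=\big(A_i,(M_i,U_i)\big)\in\mathbb Z^n\times\mathbb Z_q^{k+n}.$$

The entropy of the integer part of a random vector is at least the vector's differential entropy. Hence

$$H(\Xi_i)\ge k\log q+n\log(\nu q)+\tfrac n2\log(2\pi e/K).$$

In each coordinate, $\sum_iA_i/(\nu q)$ is within $K/\nu$ of $Z^n$, whose average coordinate variance is at most $1+KP$. The maximum entropy bound thus gives, as $\nu\to\infty$,

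$$H\Big(\sum_iA_i\Big)\le n\log(\nu q)+\tfrac n2\log\big(2\pi e(1+KP)\big)+o(1).$$

The sum $\sum_iA_i$ determines $\sum_iU_i\bmod q$. By lower semicontinuity of mutual information, $\limsup_\nu E\le H(\sum_iM_i|Z^n)$. Apply (15) with $k+n$ in place of $k$, and let $\nu\to\infty$:

$$k\log q+m\kappa_q(k+n)\le nC+\tfrac{mn}2+(m+1)H\Big(\sum_iM_i\Big|Z^n\Big).$$

Fano's inequality now proves (3). If $2^{64}\mid q$, then $\kappa_q=\frac12$, and (3) meets the achievable rate on both channels. This proves (2). ∎

## Appendix: Proof of Propositions

### A. Proof of Proposition 4

**1) Comparison of $X$ with $X^{+g}$.** Take independent copies $V_1,V_2$ of $X^+$ and $X_1,X_2$ of $X$. Put $T=V_1-V_2$, so that $(V_1|T)=X^{+g}$. For either sign, let

$$R_1=V_1\pm(X_1+X_2),\qquad R_2=-V_2\pm(X_1-X_2).$$

Then $R_1+R_2=T\pm2X_1$, and so

$$H(R_1)+H(R_2)\ge H(R_1+R_2)+H(R_1|T,X_1)=H(T\pm2X)+H(X^{+g}\pm X).$$

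Add the inequalities for the two signs. Using $H(T)+H(X^{+g})=2H(X^+)$ and $H(X^+)+H(X^-)=2H(X)+k+\beta$, we get

$$\beta(X,X^{+g})\le\beta(X^+)+\beta(X^+,X^-)+\beta+\big[k+\mathrm{Amb}_1(X)-\beta(2X,T)\big].$$

By (10) and (14), $\beta(X^+)\le2\beta+\varepsilon$. Applying (5) to the pairs $(X,X)$ and $(X,-X)$ gives

$$\beta(X^+,X^-)\le2\beta-\beta(X^f,X^g)\le2\beta+\varepsilon.$$

For the bracket, apply (11) to the pair $(2X,T)$ with $l=u+1$. The sum $2X+T$ contains an independent copy of $X$ as a summand. Moreover,

$$\mathrm{Def}_{u+1}(2X)=k+\mathrm{Def}_u(X),\qquad\mathrm{Amb}_{u+1}(2X)=\mathrm{Amb}_{u+2}(X)-\mathrm{Amb}_1(X).$$

Hence (8) gives

$$\beta(2X,T)\ge k+\mathrm{Amb}_1(X)-\big(\Delta_{u+2}(X)-\Delta_u(X)\big).$$

Averaging over $u=0,2,\dots,L-2$ bounds the bracket by $2\Delta_L(X)/L\le2\varepsilon$. Therefore

$$\beta(X,X^{+g})\le5\beta+4\varepsilon. \tag{18}$$

**2) Comparison of $X$ with $X^{g+}$.** Take independent copies $X_1,\dots,X_4$ of $X$, and put $V_1=X_1+X_3$, $V_2=X_2+X_4$ and $T=V_1-V_2$. Then $X^{+g}=(V_1|T)$ and $X^{g+}=(V_1|T,X_1-X_2)$. Refining a label does not increase the entropy of a sum or a difference. Thus

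$$\begin{aligned}
\beta(X,X^{g+})-\beta(X,X^{+g})&\le H(X^{+g})-H(X^{g+})\\
&=H(X_1-X_2|T)-H(X_1-X_2|V_1,V_2)\\
&=\big[H(X^-)-d(X^-,X^-)\big]-\big[H(X^f)+d(X^f,X^f)\big]\\
&=\beta-\tfrac12\beta(X^-)-\tfrac12\beta(X^f)\ \le\ \beta+\varepsilon.
\end{aligned}$$

Together with (18), this gives

$$\beta(X,X^{+g})+\beta(X,X^{g+})\le11\beta+9\varepsilon. \tag{19}$$

**3) A triangle inequality.** Let $Z$ be any labelled variable. Take independent $X_1=\tilde W$ and $X_4=\tilde Z$, and independent copies $X_2,X_3$ of $\tilde X$. Write $\delta_{ab}=\delta(X_a,X_b)$. Expanding $H(X_1+\dots+X_4)$ in two ways gives

$$\tfrac12(\delta_{14}+\delta_{23})+\delta(X_1+X_4,X_2+X_3)=\tfrac12(\delta_{12}+\delta_{34})+\delta(X_1+X_2,X_3+X_4).$$

The last term on the left is at least $-\varepsilon/2$, by (14) and symmetry. The fibre $F=(X_1|X_1+X_2)$ is symmetric, and (12) gives $\Delta_L(F)\le\Delta_{L+1}(W)+\beta(W,X)\le\rho$. By (5) and (13), the last term on the right is therefore at most $\delta_{13}+\delta_{24}+\rho/(2L)$.

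Each $\delta_{ab}$ is half of the corresponding value of $\beta$. Multiplying by four, we obtain

$$\beta(W,Z)+\beta\le3\beta(W,X)+3\beta(X,Z)+2\varepsilon+2\rho/L.$$

Since $\Delta_{L+3}(W)\ge0$, it follows that

$$\rho(Z)\le3\rho-\beta+3\beta(X,Z)+2\varepsilon+2\rho/L.$$

Adding the cases $Z=X^{+g}$ and $Z=X^{g+}$ and using (19) proves the proposition. ∎

### B. Proof of Proposition 5

**1) A bound for dilates.** We first show that, for symmetric $X$ and integers $c,n\ge1$,

$$I(X;cX+S_{cn})\le H(S_{c+n})-H(S_n). \tag{20}$$

Define $Q_1=(1)$ and

$$Q_{c+1}=\begin{pmatrix}Q_c&I\\I&-Q_c\end{pmatrix},$$

the recursion used in [20]. Then $Q_c^2=cI$, and each row of $Q_c$ has exactly $c$ nonzero entries, all equal to $\pm1$. Let $N$ be the order of $Q_c$. Let $\mathbf X$ and $\mathbf V$ be independent vectors of $N$ independent copies of $X$ and of $S_n$, respectively.

Subadditivity over the rows, together with symmetry, gives

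$$I(\mathbf X;Q_c\mathbf X+\mathbf V)\le N\big(H(S_{c+n})-H(S_n)\big).$$

Multiplying the observation by $Q_c$ produces $c\mathbf X+Q_c\mathbf V$. The entries of $\mathbf X$ are independent, and each entry of $Q_c\mathbf V$ is a signed sum of $cn$ copies of $X$. By data processing and symmetry, the left side is therefore at least $N\,I(X;cX+S_{cn})$. This proves (20).

**2) Expansion of $q$.** Put $\lambda=2^t$ and $d^*=\max_{0\le i<4t}d_i$. Write $q=\sum_{i<J}c_i\lambda^i$, with $0\le c_i<\lambda$ and $J\le(\log q+t)/t$. Let $S^{(0)},\dots,S^{(J-1)}$ be independent copies of $S_{\lambda^2}$, and put $R=\sum_i\lambda^iS^{(i)}$. Let $Y$ be a further independent copy of $X$.

The second component of $X+qY$ is $M$, so $H(X+qY)\ge H(M)+H(qY)$. Since $R$ contains a copy of $X$ as a summand,

$$\mu(X)\le H(X+qY)-H(X)\le I(Y;R+qY)+H(R)-H(X). \tag{21}$$

The variable $R+qY$ is a function of the variables $c_iY+S^{(i)}$, which are conditionally independent given $Y$. Apply (20) with $n=\lambda$ to each nonzero digit, noting that additional independent noise can only reduce information. This gives

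$$I(Y;R+qY)\le\sum_i\big(H(S_{c_i+\lambda})-H(S_\lambda)\big)\le Jd^*.$$

Next, form $R$ one term at a time. By data processing, each term after the first increases the entropy by at most $I(S';\lambda S'+S_{\lambda^2})$, where $S'$ is a copy of $S_{\lambda^2}$. Applying (20) to $S'$ with $c=n=\lambda$, we get

$$\begin{aligned}I(S';\lambda S'+S_{\lambda^2})&\le H(\lambda S'+S_{\lambda^4})-H(S_{\lambda^2})\\&\le d_{3t}+H(S_{\lambda^4})-H(S_{\lambda^2})\le(2t+1)d^*.\end{aligned}$$

Also, $H(S^{(0)})-H(X)\le2td^*$. Substituting these bounds in (21) gives $\mu(X)\le(2t+2)Jd^*$, which proves the proposition. ∎
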